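# Tight bounds for the robustness radius of optimal solutions in combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of total weight over a fixed family of subsets of a finite set, when each positive weight may independently deviate from its initial value by a fraction $\delta<1$. The robustness radius of an initially optimal solution is the supremum of the levels $\delta$ at which it minimizes the worst-case relative regret. For a unique optimum, with relative gap $a$ to the second-best solution, Libura (2009) proved that this radius is at least $\min\{1,a/(2-a)\}$. We raise the bound to $\min\{1,a(3+2a)/(2+a)\}$ and show that no larger function of $a$ is valid. For multiple optima we likewise find the best possible bound in terms of Libura's parameters. When the feasible solutions are the bases of a matroid, we give a bound computable in polynomial time from single exchanges. It implies that an optimal base is robust up to three times the level at which it can lose its optimality. The factor three cannot be increased.

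**Keywords:** robustness and sensitivity analysis, minmax relative regret, accuracy radius, robustness radius, matroids.

## 1. Introduction

In minmax relative regret optimization (see Kouvelis and Yu, 1997; Averbakh, 2005) a feasible solution is judged by its largest relative error over a set of scenarios. A solution for which this error is smallest is called robust. Robust solutions are often much harder to find than optimal solutions for one scenario. It is therefore useful to know when the solution computed for the initial data is already robust.

Libura (2009) studied this question for simultaneous percentage perturbations of the weights. He introduced the robustness radius and bounded it from below, separately for a unique optimum and for multiple optima. Later papers treat the robustness tolerances of single weights (Libura, 2010) and multicriteria problems (Nikulin et al., 2013). Chassein and Goerigk (2018) pose the corresponding question for the absolute regret and approach it by mixed-integer programming. We are not aware of an improvement of the bounds from 2009.

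Here we determine the best possible form of these bounds. Let $a$ be the smallest positive relative error of a feasible solution for the initial weights. Let $r$ be the accuracy radius of the optimal solution, that is, the level of perturbations up to which it stays optimal. For a unique optimum we prove that the robustness radius is at least
$$\min\{1,\ r+a(1+r)\}\ \ge\ \min\Big\{1,\ \frac{a(3+2a)}{2+a}\Big\}.$$
The first expression is best possible for every admissible pair $(a,r)$, and the second for every $a$. For small $a$ the second is about three times Libura's bound. For multiple optima we obtain two best possible bounds. One concerns an individual optimal solution, and the other concerns the optimal set as a whole.

For the bases of a matroid, and so for spanning trees, more is true. The robustness radius can be bounded in terms of quadruples of elements linked by exchanges, and it is always at least $\min\{1,3r\}$. For shortest paths, in contrast, the ratio of the two radii can be arbitrarily close to 1.

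Section 2 fixes the model and recalls the known bounds. Section 3 derives the new bounds for arbitrary problems, and Section 4 proves their tightness. Section 5 is devoted to matroids. We close with some remarks in Section 6.

## 2. The accuracy function and the robustness radius

Let $E$ be a set of $n$ elements with initial weights $c^o(e)>0$. Let $\mathcal F$ be a family of at least two nonempty subsets of $E$, the *feasible solutions*. With $w(c,X)=\sum_{e\in X}c(e)$, the problem under study is
$$v(c)=\min\{w(c,X):X\in\mathcal F\}.\tag{1}$$
The word *optimal* refers to $c=c^o$ unless other weights are named, and $\Omega$ is the set of optimal solutions.

For $\delta\in[0,1)$, let $C(\delta)$ consist of the vectors $c$ with $|c(e)-c^o(e)|\le\delta c^o(e)$ for all $e\in E$. The *accuracy function* of $X\in\mathcal F$ is
$$a(X,\delta)=\max_{c\in C(\delta)}\frac{w(c,X)-v(c)}{v(c)}.\tag{2}$$
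A solution is *robust* for $\delta$ if it minimizes $a(\cdot,\delta)$ over $\mathcal F$. For $X\in\Omega$, the *accuracy radius* $r^a(X)$ is the supremum of those $\delta$ for which $a(X,\delta)=0$. The *robustness radius* $r^r(X)$ is the supremum of those $\delta$ for which $X$ is robust.

The latter definition does not require robustness at all smaller levels. We therefore say that $X$ is *robust up to* $\rho$ if it is robust for every $\delta\in[0,1)$ with $\delta\le\rho$. This implies $r^r(X)\ge\min\{1,\rho\}$. All our lower bounds hold in this stronger sense.

These notions are invariant under scaling, so **we assume throughout that $v(c^o)=1$.** We write $c_e=c^o(e)$, $w(X)=w(c^o,X)$ and
$$d(X,Y)=w(X\setminus Y)+w(Y\setminus X).$$
The function $d$ is a metric on the subsets of $E$. By a formula of Libura (1999), restated as (7) in Libura (2009), the function $A(X,\delta)=(1-\delta)\,a(X,\delta)$ satisfies
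$$A(X,\delta)=\max_{Y\in\mathcal F}\varphi_\delta(X,Y),\qquad \varphi_\delta(X,Y)=\frac{w(X)-w(Y)+\delta\,d(X,Y)}{w(Y)}.\tag{3}$$
The robust solutions are the minimizers of $A(\cdot,\delta)$. Since $A$ is continuous in $\delta$, a solution that is robust for all $\delta<\rho$, where $0<\rho\le1$, is robust up to $\rho$. It also follows from (3) that, for $X\in\Omega$,
$$r^a(X)=\min_{Y\in\mathcal F\setminus\{X\}}\frac{w(Y)-1}{d(X,Y)}.\tag{4}$$

Libura's bounds use the parameters
$$a=\min_{X\in\mathcal F\setminus\Omega}w(X)-1,\qquad b=\max_{X\in\Omega}\min_{Y\in\Omega}w(X\cap Y).\tag{5}$$
Whenever $a$ appears, we assume $\mathcal F\ne\Omega$. Let $\Omega_r$ be the set of those $X\in\Omega$ that attain the maximum defining $b$. Theorems 1 and 2 of Libura (2009) can then be written as
$$r^r(X^o)\ge\frac{a}{\max\{a,\ 2-a\}}\qquad\text{if }\Omega=\{X^o\},\tag{6}$$
$$r^r(X)\ge\frac{a}{\max\{a,\ 2(1-b)-a,\ 2b+2ab-a\}}\qquad\text{if }|\Omega|>1,\ X\in\Omega_r.\tag{7}$$

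## 3. Bounds for the robustness radius

The proofs of (6) and (7) use a lower bound on the regret that holds for every non-optimal solution. However, only those solutions that compete successfully with an optimal one matter. The next lemma shows that they lie far from it, and consequently have a larger regret. The triangle inequality is used here as in the analysis of the midpoint solution by Kasperski and Zieliński (2006).

**Lemma 1.** *If $X\in\mathcal F\setminus\Omega$ is robust for $\delta$, then $A(X,\delta)\ge2a$. Consequently, if $A(Z,\delta)<2a$ for some $Z\in\mathcal F$, then every solution robust for $\delta$ is optimal.*

*Proof.* Let $X^o\in\Omega$ and $\alpha=w(X)-1\ge a$. For every $Y\in\mathcal F$ we have $d(X^o,Y)\le d(X,Y)+d(X,X^o)$, and so
$$\varphi_\delta(X^o,Y)\le\varphi_\delta(X,Y)+\frac{\delta\,d(X,X^o)-\alpha}{w(Y)}.$$
If $\delta\,d(X,X^o)<\alpha$, this gives $A(X^o,\delta)<A(X,\delta)$, contrary to the robustness of $X$. Hence $\delta\,d(X,X^o)\ge\alpha$, and
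$$A(X,\delta)\ge\varphi_\delta(X,X^o)=\alpha+\delta\,d(X,X^o)\ge2\alpha\ge 2a.\qquad\blacksquare$$

To bound the regret of an optimal solution from above, put
$$\psi_r(\delta)=\frac{2(\delta-r)}{1+r},\qquad r_0=\frac{a}{2+a}.$$
Direct calculation gives
$$\psi_r(\delta)<2a\iff\delta<r+a(1+r),\qquad\qquad r_0+a(1+r_0)=\frac{a(3+2a)}{2+a}.\tag{8}$$

**Lemma 2.** *Let $X\in\Omega$, $Y\in\mathcal F$ and $r\ge0$. If $w(Y)-1\ge r\,d(X,Y)$, then*
$$\varphi_\delta(X,Y)\le\max\{0,\psi_r(\delta)\}.$$
*If $Y\notin\Omega$, the assumption holds with $r=r_0$.*

*Proof.* Adding the assumption to the inequality $w(Y)+1\ge d(X,Y)$ gives $2w(Y)\ge(1+r)\,d(X,Y)$. Therefore
$$\varphi_\delta(X,Y)\le(\delta-r)\frac{d(X,Y)}{w(Y)}\le\max\{0,\psi_r(\delta)\}.$$
For $Y\notin\Omega$ we have
$$\frac{w(Y)-1}{d(X,Y)}\ge\frac{w(Y)-1}{w(Y)+1}\ge r_0.\qquad\blacksquare$$

We begin with the case of a unique optimum.

**Theorem 1.** *Let $\Omega=\{X^o\}$ and $r=r^a(X^o)$. Then $X^o$ is the only robust solution for every $\delta<\min\{1,r+a(1+r)\}$. In particular,*
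$$r^r(X^o)\ge\min\{1,\ r+a(1+r)\}.\tag{9}$$

*Proof.* By (4), Lemma 2 applies to every $Y\in\mathcal F$. Together with (8), it yields $A(X^o,\delta)\le\max\{0,\psi_r(\delta)\}<2a$. By Lemma 1, every robust solution belongs to $\Omega$. ∎

By (4) and Lemma 2, a unique optimum has $r^a(X^o)\ge r_0$. Thus (8) gives a bound that depends on $a$ alone.

**Corollary 1.** *If $\Omega=\{X^o\}$, then*
$$r^r(X^o)\ge\begin{cases}\dfrac{a(3+2a)}{2+a}&\text{if } a<\dfrac{\sqrt5-1}{2},\\[2mm] 1&\text{otherwise.}\end{cases}\tag{10}$$

The bound (10) exceeds (6) for every $a<1$, and their ratio tends to 3 as $a\to0$.

Now let $|\Omega|>1$, so that $0\le b<1$. Define
$$\rho_1=\frac{a}{\max\{a,\ 1-b,\ 2b+2ab-a\}},\qquad \rho_2=\frac{a}{\max\{a,\ 1-b,\ \frac{2+a}{3+2a}\}}.$$

**Theorem 2.** *Let $|\Omega|>1$.*

*(i) Every $X\in\Omega_r$ is robust up to $\rho_1$.*

*(ii) For every $\delta<\rho_2$, all robust solutions are optimal.*

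*Proof.* As in Libura (2009), we separate the optimal and the non-optimal sets $Y$ in (3). For $X,Y\in\Omega$ we have $\varphi_\delta(X,Y)=2\delta(1-w(X\cap Y))$. By (5) and Lemma 2,
$$A(X,\delta)\ge2\delta(1-b)\qquad\text{for }X\in\Omega,\tag{11}$$
$$A(X,\delta)\le\max\{2\delta(1-b),\ \psi_{r_0}(\delta)\}\qquad\text{for }X\in\Omega_r.\tag{12}$$
Moreover,
$$\psi_{r_0}(\delta)-2\delta(1-b)=\frac{\delta(2b+2ab-a)-a}{1+a}.\tag{13}$$

(i) Let $\delta<\rho_1$ and $X\in\Omega_r$. Then (13) is negative, so $A(X,\delta)=2\delta(1-b)<2a$. By Lemma 1, the minimum of $A(\cdot,\delta)$ is attained in $\Omega$. By (11), it is attained at $X$.

(ii) Let $\delta<\rho_2$. Then $2\delta(1-b)<2a$, and $\psi_{r_0}(\delta)<2a$ by (8). The claim follows from (12) and Lemma 1. ∎

To compare Theorem 2 with (7), note that $1-b$ is the mean of $a$ and $2(1-b)-a$. Hence $\rho_1$ is never smaller than the bound (7). It is strictly larger exactly when $a<1-b$ and $b(2+a)<1$. In the remaining cases (7) was already best possible, as Section 4 shows.

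Next, $\frac{2+a}{3+2a}$ is the weighted mean of $a$, $2(1-b)-a$ and $2b+2ab-a$ with weights $1+a$, $1+a$ and $1$. Hence $\rho_2$ is strictly larger than the bound (7) whenever that bound is below 1. In part (ii), however, the optimal solution that is robust may depend on $\delta$.

**Example 1.** Example 3 of Libura (2009) is a spanning tree problem with $a=1/7$ and $b=3/7$, for which (7) gives $1/7\approx0.143$. Theorem 2 gives $\rho_1=7/41\approx0.171$ and $\rho_2=23/105\approx0.219$.

## 4. Tightness of the bounds

None of the bounds in Section 3 can be increased at any value of its parameters.

**Theorem 3.** *Let $a>0$.*

*(i) Let $r\ge r_0$ and $r+a(1+r)<\delta_1<1$. There is an instance with gap $a$ whose unique optimal solution has accuracy radius $r$ and is not robust for any $\delta\in[\delta_1,1)$.*

*(ii) Let $b\in[0,1)$ and $\rho_1<1$. There is an instance with parameters $a,b$ in which $r^r(X)=\rho_1$ for some $X\in\Omega_r$.*

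*(iii) Let $b\in[0,1)$ and $\rho_2<\delta_1<1$. There is an instance with parameters $a,b$ in which no optimal solution is robust for any $\delta\in[\delta_1,1)$.*

*Proof.* We describe feasible solutions as finite unions of half-open intervals on the real line. Cutting the line at all their endpoints turns such a description into an instance of (1). The elements are the pieces used, and their weights are their lengths.

For $\beta\in[0,1]$, let
$$Z_1=[0,1),\qquad Z_2=[\beta,1+\beta).$$
These will be the only optimal solutions. If $\beta=0$, they coincide. If $\beta>0$, then $b=1-\beta$, $\Omega_r=\{Z_1,Z_2\}$ and $\varphi_\delta(Z_1,Z_2)=\varphi_\delta(Z_2,Z_1)=2\delta\beta$.

*Construction A.* Suppose that $r\ge r_0$, $r+a(1+r)<\delta_1<1$ and $\delta_1\beta\le a$. Choose $D>a/\delta_1$ so close to $a/\delta_1$ that
$$D<1,\qquad D<a/r,\qquad a+\delta_1D<\psi_r(\delta_1).$$
This is possible because $a<\delta_1$, $r<\delta_1$ and $2a<\psi_r(\delta_1)$. We have $D>\max\{a,\beta\}$. Put
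$$p=\frac{D-a}{2}\in\Big(0,\frac12\Big),\qquad \tau=\frac{1+r}{1-r}\ge1+a.$$

Let $K$ be the interval with centre $(1+\beta)/2$ and length $1-p+\max\{0,\beta-p\}$. If $\beta\le p$, then $K\subseteq Z_1\cap Z_2$. Otherwise $K=[p,1+\beta-p)$. In both cases $K$ meets each $Z_i$ in length $1-p$. The length of $K$ is less than $1+a$, since $\beta<D=2p+a$.

Form $X$ by adding to $K$ a new interval, disjoint from everything used before, so that $w(X)=1+a$. Then $w(X\setminus Z_i)=p+a$. For each $i$, form $Y_i$ by adding to $X\setminus Z_i$ a new interval so that $w(Y_i)=\tau$. If $\beta=0$, take $Y_2=Y_1$. Let $\mathcal F=\{Z_1,Z_2,X,Y_1,Y_2\}$.

The distances are
$$d(X,Z_i)=D,\qquad d(Z_i,Y_i)=1+\tau,\qquad d(X,Y_i)=1+\tau-D.$$
Therefore
$$\varphi_\delta(Z_i,Y_i)=\psi_r(\delta),\qquad \varphi_\delta(X,Z_i)=a+\delta D,\qquad \varphi_\delta(X,Y_i)=\psi_r(\delta)+\frac{a-\delta D}{\tau}.$$
Let $\delta\ge\delta_1$. Then $a-\delta D<0$. The affine function $\psi_r(\delta)-a-\delta D$ is negative at $0$ and positive at $\delta_1$, so it is positive at $\delta$. Hence
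$$A(X,\delta)<\psi_r(\delta)\le A(Z_i,\delta),\qquad i=1,2,$$
and no optimal solution is robust for $\delta$.

*Construction B.* Suppose that $a<\beta$. Let $\mathcal F=\{Z_1,Z_2,X\}$, where
$$X=\Big[\frac{\beta-a}{2},\ 1+\frac{\beta+a}{2}\Big).$$
Then $w(X)=1+a$ and $d(X,Z_i)=\beta$. For $\delta>a/\beta$ we get
$$A(X,\delta)=a+\delta\beta<2\delta\beta\le A(Z_i,\delta),\qquad i=1,2.$$

*Construction C.* Suppose that $\beta=1-b>0$. Let $\mathcal F=\{Z_1,Z_2,Y\}$, where $Y=[1,2+a)$. Then
$$\varphi_\delta(Z_1,Y)=\psi_{r_0}(\delta),\qquad \varphi_\delta(Z_2,Y)=\psi_{r_0}(\delta)-\frac{2\delta\beta}{1+a}.$$
If $\delta(2b+2ab-a)>a$, then $2\delta\beta<\psi_{r_0}(\delta)$ by (13). Thus $A(Z_2,\delta)<\psi_{r_0}(\delta)\le A(Z_1,\delta)$.

For (i), use Construction A with $\beta=0$. By (4), its accuracy radius is $\min\{a/D,(\tau-1)/(\tau+1)\}=r$.

For (ii), put $\beta=1-b$. Use Construction B if $\rho_1=a/\beta$, and Construction C otherwise. Then $Z_1$ is not robust for any $\delta>\rho_1$, and Theorem 2 gives $r^r(Z_1)=\rho_1$.

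For (iii), put $\beta=1-b$. If $\delta_1\beta>a$, use Construction B. If $\delta_1\beta\le a$, then $\delta_1>\rho_2$ forces $\delta_1>a(3+2a)/(2+a)$. By (8), Construction A then applies with $r=r_0$. ∎

Taking $r=r_0$ in part (i) proves that (10) is best possible. In particular, $(\sqrt5-1)/2$ is the smallest gap that guarantees the robustness of a unique optimum for all $\delta\in[0,1)$.

**Example 2.** Part (i) holds already for shortest paths. With $p$, $D$ and $\tau$ as in Construction A, consider the digraph with the following arcs.

| Arc | $(s,u)$ | $(u,t)$ | $(u,u')$ | $(u',t)$ | $(s,u')$ |
|---|---|---|---|---|---|
| Weight | $1-p$ | $p$ | $\eta$ | $p+a-\eta$ | $\tau-p-a+\eta$ |

Its three $s$–$t$ paths have the same weights and mutual distances as $Z_1$, $X$ and $Y_1$, except that $d(X,Y_1)$ grows by $2\eta$. The argument is unchanged if $\eta>0$ is so small that $\delta_1(D-2\eta)>a$. Fixing $r\in(0,1)$ and letting $a\to0$ and $\delta_1\to r$, we see that $r^r/r^a$ can be arbitrarily close to 1.

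## 5. Bounds for the bases of a matroid

In this section $\mathcal F$ is the family of bases of a matroid, and $X^o$ is any optimal base, not necessarily unique. We use two exchange properties due to Brualdi (1969). For any bases $B$ and $B'$:

- **(E1)** For each $x\in B\setminus B'$ there is $x'\in B'\setminus B$ such that both $B-x+x'$ and $B'-x'+x$ are bases.
- **(E2)** There is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that $B-x+\pi(x)$ is a base for every $x\in B\setminus B'$.

Write $e\sim f$ if $e\in X^o$, $f\notin X^o$ and $X^o-e+f$ is a base. In this case $c_e\le c_f$, by optimality. A *chain* is a quadruple $P=(g,f,e,h)$ of distinct elements with
$$g\sim f,\qquad e\sim f,\qquad e\sim h.$$
With a chain we associate the nonnegative numbers
$$y=c_f-c_e,\qquad \Delta=(c_f-c_g)+(c_h-c_e),$$
and the threshold
$$\kappa(P)=\frac{y+\Delta+y\Delta}{c_g+c_h-\Delta(c_e+c_f)}.$$
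We put $\kappa(P)=\infty$ if the denominator is not positive. For $\delta\ge0$, the inequality $\delta>\kappa(P)$ is thus equivalent to
$$\delta(c_g+c_h)>y+\Delta\big(1+y+\delta(c_e+c_f)\big).\tag{14}$$
Let $\kappa$ be the minimum of $\kappa(P)$ over all chains, with $\kappa=\infty$ if there are none.

We remove the denominator in (3) by the usual parametric device of fractional programming (for the relative regret, compare Averbakh, 2005). Fix $\delta\in[0,1)$ and $\mu\ge1$. For an arbitrary set $S\subseteq E$, let
$$c^S(x)=\begin{cases}(\mu+\delta)c_x&\text{if }x\in S,\\ (\mu-\delta)c_x&\text{if }x\notin S,\end{cases}\qquad\qquad H(S)=(1+\delta)w(S)-v(c^S).$$
Since $w(c^S,Y)=(\mu-\delta)w(Y)+2\delta\,w(S\cap Y)$, we have
$$H(S)=\max_{Y\in\mathcal F}\big[w(S)-w(Y)+\delta\,d(S,Y)-(\mu-1)w(Y)\big].\tag{15}$$

The following lemma is the main step. It is important that $S$ need not be a base.

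**Lemma 3.** *Let $e\sim f$, and let $S\subseteq E$ contain $e$ but not $f$. If $H(S-e+f)<H(S)$, then there is a chain $(g,f,e,h)$ such that*
$$\delta(c_g+c_h)>y+\mu\Delta.\tag{16}$$

*Proof.* Put $S'=S-e+f$ and $y=c_f-c_e\ge0$. Let $Y$ be a minimum base for the weights $c^S$. The assumption means that $v(c^{S'})-v(c^S)>(1+\delta)y$. Hence every base $Y'$ satisfies
$$w(c^{S'},Y')-w(c^S,Y)>(1+\delta)y.\tag{17}$$
The weights $c^S$ and $c^{S'}$ differ only at $e$ and $f$.

Take first $Y'=Y$. If $f\notin Y$, the left side of (17) is at most $0$. If $e,f\in Y$, it equals $2\delta y\le(1+\delta)y$. Both cases contradict (17), so $f\in Y$ and $e\notin Y$. Furthermore, $Y-f+e$ is not a base. Otherwise, for $Y'=Y-f+e$ the left side of (17) would be $-(\mu-\delta)y\le0$.

Applying (E1) to $e\in X^o\setminus Y$, we get $h\in Y\setminus X^o$ such that $e\sim h$ and $Y-h+e$ is a base. Applying (E1) to $f\in Y\setminus X^o$, we get $g\in X^o\setminus Y$ such that $g\sim f$ and $Y-f+g$ is a base. As $Y-f+e$ is not a base, $h\ne f$ and $g\ne e$. Thus $(g,f,e,h)$ is a chain.

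The unique circuit in $Y+e$ contains $h$ and does not contain $f$. It is therefore also the unique circuit in $(Y-f+g)+e$. Consequently,
$$Y'=Y-f-h+e+g$$
is a base. For this $Y'$, the left side of (17) equals
$$c^{S'}(g)+c^{S'}(e)-c^S(f)-c^S(h),$$
which is at most
$$(\mu+\delta)c_g+(\mu-\delta)(c_e-c_f-c_h)=-\mu\Delta+\delta(c_g+c_h)+\delta y.$$
Comparison with (17) gives (16). ∎

**Theorem 4.** *Every optimal base $X^o$ of a matroid is robust up to its threshold $\kappa$. In particular, $r^r(X^o)\ge\min\{1,\kappa\}$.*

*Proof.* Let $\delta\in[0,1)$, and suppose that $A(X,\delta)<A(X^o,\delta)$ for some base $X$. We show that $\delta>\kappa$. Take $\mu=1+A(X^o,\delta)$. By (3) and (15), $H(X^o)=0$ and $H(X)<0$.

By (E2) we can write $X^o\setminus X=\{e_1,\dots,e_k\}$ and $X\setminus X^o=\{f_1,\dots,f_k\}$, with $e_j\sim f_j$ for all $j$. Put $S_0=X^o$ and $S_j=S_{j-1}-e_j+f_j$. Then $S_k=X$, so $H(S_i)<H(S_{i-1})$ for some $i$. Lemma 3 provides a chain $P=(g,f,e,h)$ that satisfies (16), with $e=e_i$ and $f=f_i$. Moreover,
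$$\mu-1>A(X,\delta)\ge\varphi_\delta(X,X^o)=\sum_{j=1}^k\big[c_{f_j}-c_{e_j}+\delta(c_{e_j}+c_{f_j})\big]\ge y+\delta(c_e+c_f),$$
because all terms of the sum are nonnegative. Substituting this in (16) gives (14). Hence $\delta>\kappa(P)\ge\kappa$. ∎

For $\delta<1$ and fixed $e,f$, inequality (14) is preserved when $c_g$ increases or $c_h$ decreases. It therefore suffices to examine, for each pair $e\sim f$, the heaviest admissible $g$ and the lightest admissible $h$. Thus $\min\{1,\kappa\}$ can be computed from $X^o$ with $O(n^2)$ independence tests and arithmetic operations. Unlike (7), this bound requires no knowledge of $\Omega$.

**Corollary 2.** *For every optimal base $X^o$ of a matroid,*
$$r^r(X^o)\ge\min\{1,\ 3\,r^a(X^o)\}.$$

*Proof.* Let $r=r^a(X^o)$. By (4), $r<1$, and $e\sim f$ implies $c_f\ge\tau c_e$, where $\tau=(1+r)/(1-r)$.

Suppose that a chain satisfies (14) for some $\delta\in[0,1)$. Then $\delta(c_g+c_h)>y+\Delta$. Using $c_g\le c_f/\tau$, $c_h\ge\tau c_e$ and finally $c_f\ge\tau c_e$, we obtain
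$$\begin{aligned}0&>2c_f-2c_e+(1-\delta)c_h-(1+\delta)c_g\\ &\ge\Big(2-\frac{1+\delta}{\tau}\Big)c_f-\big(2-(1-\delta)\tau\big)c_e\\ &\ge\big(3(\tau-1)-\delta(\tau+1)\big)c_e=(\tau+1)(3r-\delta)\,c_e.\end{aligned}$$
Hence $\delta>3r$, and Theorem 4 completes the proof. ∎

**Corollary 3.** *If $X^o$ is the unique optimal base of a matroid, then*
$$r^r(X^o)\ge\begin{cases}\dfrac{a(3+2a)}{(1+a)(1-2a)}&\text{if } a<\dfrac{\sqrt2-1}{2},\\[2mm] 1&\text{otherwise.}\end{cases}\tag{18}$$

*Proof.* Suppose that a chain satisfies (14) for some $\delta\in[0,1)$. Put $x_1=c_f-c_g$, $x_2=c_h-c_e$ and $s=c_e+c_g$. Then $x_1,x_2,y\ge a$ and $s\le w(X^o)=1$. Inequality (14) takes the form
$$y+(x_1+x_2)\big(1+y+\delta(s+x_1)\big)-\delta(s+x_2)<0.$$
Since $\delta<1$, the left side is nondecreasing in each of the nonnegative variables $x_1,x_2,y$. Replacing all three by $a$ yields
$$a(3+2a)<\delta(1-2a)(s+a).$$
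Thus $a<1/2$, and $\delta$ exceeds the fraction in (18). As $\delta<1$, that fraction is below 1, which means that $a<(\sqrt2-1)/2$. Now apply Theorem 4. ∎

For small $a$, the bound (18) is about six times the bound (6). We now show that the threshold of a chain is attained for all possible weights of its elements.

**Theorem 5.** *Let $c_e,c_f,c_g,c_h$ be positive numbers with $\max\{c_e,c_g\}\le c_f$, $c_e\le c_h$ and $c_e+c_g\le1$. There is a multigraph with a minimum spanning tree $X^o$ of weight 1 whose only chain $P=(g,f,e,h)$ has these weights, and for which $r^r(X^o)=\min\{1,\kappa(P)\}$.*

*Proof.* Take a triangle with edges $e,f,g$ and an edge $h$ parallel to $e$. If $c_e+c_g<1$, attach a pendant edge of weight $1-c_e-c_g$. It belongs to every spanning tree, and we omit it from the notation. The spanning trees are
$$X^o=\{e,g\},\qquad X=\{f,g\},\qquad \{h,g\},\qquad\{e,f\},\qquad\{h,f\}.$$
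The tree $X^o$ is optimal, and $P$ is its only chain.

For $Y\ne X$, the numerator of $\varphi_\delta(X,Y)$ equals $(1+\delta)c_u-(1-\delta)c_{u'}$ for some $u\in\{f,g\}$ and $u'\in\{e,h\}$. It is largest for $Y=X^o$, where it is nonnegative and the denominator is smallest. Hence
$$A(X,\delta)=y+\delta(c_e+c_f).$$
On the other hand,
$$A(X^o,\delta)\ge\varphi_\delta(X^o,\{h,f\})=\frac{\delta(c_e+c_f+c_g+c_h)-\Delta}{1+\Delta}.$$
The last expression exceeds $A(X,\delta)$ exactly when (14) holds. So $X^o$ is not robust for any $\delta>\kappa(P)$, and Theorem 4 gives the equality. ∎

Both corollaries are therefore best possible for spanning trees. The weights $c_e=c_g=1/2$ and $c_f=c_h=1/2+a$ give equality in (18). For $0<r<1/3$ and small $t>0$, the weights $c_e=c_g=t(1-r)$ and $c_f=c_h=t(1+r)$ give $r^a(X^o)=r$ and
$$r^r(X^o)=\frac{r(3+4tr)}{1-4tr},$$
which tends to $3r$ as $t\to0$.

**Example 3.** We return to the graph from Example 1 of Libura (2009). Its edges $12,13,14,24,34,35,45$ have weights $14,11,14,15,13,18,17$, which we divide by the optimal value 55. The unique minimum spanning tree is $X^o=\{12,13,34,45\}$, with $a=1/55$ and $r^a(X^o)=1/35$.

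There are eleven chains. The chain $(12,24,34,14)$ has threshold $8/53$. Each of the other ten satisfies $\kappa(P)\ge(y+\Delta)/(c_g+c_h)\ge7/31$. The resulting bounds are listed below. Libura reports that the tree loses its robustness at $\delta\approx0.23$.

| Source | Lower bound for $r^r(X^o)$ |
|---|---|
| Libura's bound (6) | $1/109\approx0.009$ |
| Corollary 1 | $167/6105\approx0.027$ |
| Theorem 1 | $13/275\approx0.047$ |
| Corollary 3 | $167/2968\approx0.056$ |
| Corollary 2 | $3/35\approx0.086$ |
| Theorem 4 | $8/53\approx0.151$ |

## 6. Conclusions

For arbitrary families of feasible solutions, Theorems 1–3 determine how much robustness is guaranteed by the gap $a$, either alone or with the accuracy radius when the optimum is unique, and by the pair $(a,b)$ when it is not. Any further improvement has to use more information about the problem.

For matroids, the exchange relation of a single optimal base provides such information. The same argument also covers the absolute regret model with percentage perturbations considered by Chassein and Goerigk (2018). Indeed, for $\mu=1$ the function (15) is the worst-case absolute regret. By Lemma 3 and (E2), an optimal base minimizes it whenever $\delta\le(y+\Delta)/(c_g+c_h)$ for all chains. By the calculation in the proof of Corollary 2, this includes every $\delta\in[0,1)$ with $\delta\le3r^a(X^o)$.

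Example 2 shows that no factor greater than 1 can relate the two radii for shortest paths. It remains open which other classes of problems admit such a factor.

## References

AVERBAKH, I. (2005) Computing and minimizing the relative regret in combinatorial optimization with interval data. *Discrete Optimization* **2**, 273–287.

BRUALDI, R.A. (1969) Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society* **1**, 161–167.

CHASSEIN, A. and GOERIGK, M. (2018) Variable-sized uncertainty and inverse problems in robust optimization. *European Journal of Operational Research* **264**, 17–28.

KASPERSKI, A. and ZIELIŃSKI, P. (2006) An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters* **97**, 177–180.

KOUVELIS, P. and YU, G. (1997) *Robust Discrete Optimization and Its Applications.* Kluwer Academic Publishers, Boston.

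LIBURA, M. (1999) On accuracy of solutions for combinatorial optimization problems with perturbed coefficients of the objective function. *Annals of Operations Research* **86**, 53–62.

LIBURA, M. (2009) On the robustness of optimal solutions for combinatorial optimization problems. *Control and Cybernetics* **38** (3).

LIBURA, M. (2010) A note on robustness tolerances for combinatorial optimization problems. *Information Processing Letters* **110**, 725–729.

NIKULIN, Y., KARELKINA, O. and MÄKELÄ, M.M. (2013) On accuracy, robustness and tolerances in vector Boolean optimization. *European Journal of Operational Research* **224**, 449–457.
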